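# Backtrack or Refresh? Horizon-Free Limits on the Advantage of Tree Search over a Matched Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed proposal can be improved by growing a search tree from its samples, or by following one path with a critic matched to the sampling budget. We bound how much the tree can add. The setting is a finite layered decision process with nonnegative rewards. Cost is the number of proposal draws, the matched critic is exact, and the competing search may know the whole model.

On deterministic pass/fail tasks, a sampler with $3T$ draws in total, no lookahead and no backtracking succeeds at least as often as every tree search with $T$ draws. This holds at every horizon and success probability, and 3 cannot be replaced by a number below $e/(e-1)$. Stepwise best-of-$T$ selection, which makes $T$ draws per step, also dominates every such search.

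With random transitions and graded rewards, search gains at most a factor $B/(B-T+1)$ over $B\ge T$ draws along one path, and at most $e^{T/K}$ over stepwise best-of-$K$. The second bound is asymptotically sharp, and the first is sharp to first order in $T/B$. Finally, the logs of any search that completes its episodes define a logistic regression whose exact solution reproduces its return along one path, with no more expected draws.

## 1 Introduction

Policy extraction turns a proposal distribution and a critic into decisions. The simplest method draws $K$ actions at each state and executes the one with the highest score. Its best attainable return, $J_K$, is given by the expected-max Bellman equation (Ghasemipour et al., 2021). Anonymous (2027) shows that the critic may need refreshing when $K$ changes, and certifies when a refreshed policy is close to $J_K$.

That certificate compares policies of one kind, all of which commit to an action before seeing any later candidates. Beam search, best-first search and tree search over sampled actions have no such restriction. They can draw candidates deep in one branch and retreat to another if the draws are poor.

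This freedom has value even when the model is known, because an exact critic cannot predict which actions the proposal will produce. A search can try a risky route while holding a safe one in reserve. It can do so again at every layer, so one might expect its advantage to grow with the horizon.

We ask: *once the critic is matched to the budget, how much can any tree search still gain?* The answer does not depend on the horizon, the numbers of states and actions, or the proposal. Write $S_T$ for the best return of a tree search with $T$ draws, and $W_B$ for the best return along one path with $B$ draws.

| Setting | One path, $B$ draws in total | Best-of-$K$ at each step |
|---|---|---|
| Deterministic pass/fail | $W_{3T}\ge S_T$ | $J_T\ge S_T$ |
| Random transitions, nonnegative rewards | $W_B\ge(1-T/B)S_T$ | $J_K\ge e^{-T/K}S_T$ |

The budgets are hard limits and there are no additive errors. The first row therefore applies both to tasks that are almost never solved and to tasks whose failure probability must be exponentially small.

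These comparisons use exact critics and do not charge for computing them. Section 6 gives a separate, additive guarantee for a critic fitted to offline search logs.

## 2 Related work

**Candidate-based extraction.** The expected-max operator is due to Ghasemipour et al. (2021). Huang et al. (2025) analyze best-of-$N$ selection of whole responses under imperfect rewards. Anonymous (2027) bounds regret against $J_K$ through the rankings that sampled candidates expose. Our results extend such certificates to competitors that look ahead and backtrack.

**Search at test time.** Search over sampled actions is used in control (Hubert et al., 2021) and language modeling (Snell et al., 2024). Recent systems use turn-level selection (Bhandari et al., 2026) or explicit backtracking (Xu et al., 2026). Rohatgi et al. (2025) prove that backtracking can prevent verifier errors from compounding. We bound the advantage that remains when the critic has no error.

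**Recall and index policies.** Recall is worthless in stationary search without a deadline (McCall, 1970). Index theory extends this reasoning to branching processes, hitting times and exponential utilities (Weiss, 1988; Dumitriu et al., 2003; Denardo et al., 2007). Our Lemma 8 adapts the exponential-utility idea. These results do not cover hard deadlines, where the preferred node changes as the budget runs down.

**Commitment under a budget.** Policies that never return to an arm are constant-factor optimal for martingale bandits (Guha & Munagala, 2007; Farias & Madan, 2011), but this fails for general Markovian arms (Gupta et al., 2011). We use a different property: a draw leaves its parent node available and unchanged. Our bounds have the form of prophet inequalities (Krengel & Sucheston, 1977), and the use of extra samples to remove a gap follows competition-complexity results (Bulow & Klemperer, 1996; Brustle et al., 2022). To our knowledge, such bounds were not known against adaptive search in trees of arbitrary depth.

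**Learning from search.** Expert iteration trains a policy on search output (Anthony et al., 2017). Theorem 5 combines rejection sampling with the occupancy argument of Derman & Strauch (1966) to preserve sampling cost as well as return.

## 3 Setup: What can a tree do that one path cannot?

A finite Markov decision process (MDP) has $H$ layers, an initial state $s_0$ and rewards $r(s,a)\ge0$. Each transition moves to the next layer or terminates. A *draw* at $s$ returns a fresh action from the proposal $\beta(\cdot\mid s)$. For a table $u\ge0$ on states, equal to zero at termination, put
$$q_u(s,a)=r(s,a)+P_{s,a}u .$$

**Tree search.** A search keeps a tree whose nodes carry states and whose root is the current state. It has three moves:

- *Draw* at any node. This adds an edge for the sampled action, with a child for each possible successor.
- *Execute* an edge at the root. The search earns its reward, the environment selects a successor, and that child becomes the root.
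- *Quit*, keeping the reward already earned.

The search may know the MDP and the proposal, randomize, and compute without limit. Only draws are charged. Let $S_T$ be the largest expected return attainable with at most $T\ge1$ draws.

**Forward sampling.** A forward sampler draws only at the current state, and immediately executes or discards each candidate. Its optimal value with $b$ draws left satisfies
$$W_0=0,\qquad W_{b+1}(s)=\mathbb E_{a\sim\beta(\cdot\mid s)}\max\{W_b(s),\,q_{W_b}(s,a)\}.\tag{1}$$
The matched critic for budget $B$ thus takes $B$ sweeps to compute. With $b$ further draws left, the sampler accepts $a$ when $q_{W_b}(s,a)\ge W_b(s)$. We abbreviate $W_b(s_0)$ to $W_b$.

**Stepwise best-of-$K$.** This method uses up to $HK$ draws per episode. Its matched value is
$$V_K(s)=\mathbb E\max_{i\le K}q_{V_K}(s,a_i),\qquad J_K=V_K(s_0).\tag{2}$$

**An exact advantage.** At a root, the proposal offers Safe and Continue with equal probability. Safe pays $1/2$. Continue leads to a state where each draw offers reward one with probability $p$, and zero otherwise. Choose $(1-p)^T=1/2$. A forward sampler with $T$ draws earns at most $1/2$. A search draws both root actions, explores Continue, and falls back on Safe. Its return tends to $3/4$ as $T$ grows.

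## 4 How much is backtracking worth on a pass/fail task?

A *pass/fail task* has deterministic transitions and pays only at termination, with reward zero or one. Stepwise generation of a proof or program, followed by a checker, has this form. So does reaching a given return threshold in any deterministic MDP, once the state records the reward so far.

**Theorem 1 (A factor of three in draws).** *For every pass/fail task and every $T$,*
$$W_T\le S_T\le W_{3T}.\tag{3}$$
*For every $1\le c<e/(e-1)$, some pass/fail task and some $T$ have $W_{\lfloor cT\rfloor}<S_T$.*

Every beam, lookahead or backtracking schedule can therefore be replaced by a threshold rule that stores one state and a counter. The cost is at most three times as many draws.

The proof uses the expected amount by which one more draw exceeds a critic's value:
$$E_u(s)=\mathbb E_a\big(q_u(s,a)-u(s)\big)_+ .$$
At a single budget, $E_{W_b}(s)$ can be much larger than $W_b(s)$. Across budgets, however, (1) gives
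$$\sum_{b<n}E_{W_b}(s)=W_n(s).\tag{4}$$
We evaluate the search tree at all budgets simultaneously and retire the largest budget after each draw. By (4), the retired term pays for the gains in all the others, wherever the search chose to draw.

A thresholded form of this argument handles small and moderate success probabilities. An exponential moment handles small failure probabilities.

**Theorem 2 (Exact dominance of best-of-$K$).** *For every pass/fail task and $K\ge T$,*
$$1-J_K\le(1-S_T)^{K/T}.\tag{5}$$
*In particular, $J_T\ge S_T$. Equality holds in (5) for one-step tasks.*

Theorem 2 keeps the standard extraction rule and allows it $T$ draws at every step. Theorem 1 controls total cost by letting the number of draws vary between steps.

## 5 Random transitions and graded rewards

A fallback with an intermediate reward cannot be improved by drawing it again. Exact dominance can then fail, but the loss remains independent of the horizon.

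**Theorem 3 (General return bounds).** *For every finite layered MDP with nonnegative rewards, every $B\ge T$ and every $K\ge1$,*
$$S_T\le\frac{1}{B-T+1}\sum_{b=1}^BW_b\le\frac{B}{B-T+1}\,W_B,\tag{6}$$
$$S_T\le(1+1/K)^TJ_K.\tag{7}$$
*The following lower bounds hold even for deterministic MDPs with terminal rewards in $[0,1]$.*

1. *For $c>1$, the ratio $S_T/W_{\lfloor cT\rfloor}$ can exceed any number below $1+\ln\frac{c}{c-1}$.*
2. *As $T,K\to\infty$ with $T/K\to\kappa$, the supremum of $S_T/J_K$ tends to $e^\kappa$.*

At $B=\lfloor cT\rfloor$, the worst ratio lies between $1+\ln\frac c{c-1}$ and $\frac c{c-1}$. Both equal $1+1/c+O(1/c^2)$. Both diverge as $c\downarrow1$, so a constant guarantee requires some extra budget. At $K=T$, the best universal constant in (7) is exactly $e$.

**Corollary 4 (Certificates against every search).** *On any event where $J_K-J(\pi)\le\varepsilon$, simultaneously for all $T$,*
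$$J(\pi)\ge e^{-T/K}S_T-\varepsilon .$$
*On pass/fail tasks, $J(\pi)\ge S_K-\varepsilon$.*

This follows by substitution in (7) and (5). It applies to the stopping certificates of Anonymous (2027) with no additional data or failure probability.

## 6 Offline logs: can a regression replace the search?

The critics in (1) and (2) depend on the model. To imitate one particular search, its logs supply a supervised target instead.

Fix a search with a finite budget that always completes its episode. Let $J$ be its expected return and $\bar T$ its expected number of draws. Label a draw $y=1$ if its edge is eventually executed, and $y=0$ otherwise. For scores $g(s,a)\in[0,1]$, define the population loss per log
$$L(g)=\mathbb E\sum_{\text{draws}}\big[-y\ln g(s,a)-(1-y)\ln(1-g(s,a))\big].$$
The *$g$-sampler* is the forward sampler that accepts each candidate with probability $g(s,a)$.

**Theorem 5 (Compiling a search).** *Let $f$ minimize $L$ over all score tables. The $f$-sampler has expected return $J$ and makes at most $\bar T$ draws in expectation. If returns lie in $[0,1]$, then for every $g$, the $g$-sampler stopped after $B$ draws has expected return at least*
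$$J-\frac{\bar T}{B}-\sqrt{\frac{L(g)-L(f)}2}.\tag{8}$$

No coverage coefficient appears. In expectation, the $f$-sampler examines each candidate no more often than the search did, so error on the logs bounds error in deployment. The term $\bar T/B$ is additive, which is why this theorem does not imply Theorems 1–3.

A search cannot in general compensate for an unrefreshed critic.

**Proposition 6 (An exact reference critic is insufficient).** *For every $d\ge1$, there is a family of pass/fail tasks of horizon $2d$, each with $W_{8d}\ge1-e^{-d}$, with the following property. Suppose a $T$-draw search is not told which task it faces, and sees only its draws, their successors and their exact $Q^\beta$ values. On some task in the family, it succeeds with probability at most $2T/2^d$.*

## 7 Discussion and practical scope

A search tree can gather information that the critic lacks, and it can hedge against unlucky draws. Our results bound the second benefit. If a search on a pass/fail task outperforms a forward sampler that has three times its budget, then a better acceptance rule exists and closes the gap.

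Two constants remain undetermined. The best factor in Theorem 1 lies between $e/(e-1)\approx1.58$ and 3. The upper and lower bounds for (6) separate as $B$ approaches $T$.

The proposal is fixed and does not condition on failed attempts. Draws have equal cost, and we do not bound parallel latency. In Theorem 3, a drawn action belongs to one tree node and is not shared with other nodes carrying the same state. We do not show that a given function class can represent the matched critic or make the excess loss in (8) small.

## A Complete proofs

### A.1 Pass/fail preliminaries

Represent the two outcomes by terminal states Pass and Fail. Write $s'$ for the random successor produced by a draw at $s$.

In a deterministic task, execution reveals nothing and only removes nodes. We may therefore take an optimal search to make exactly $T$ draws and then execute a passing path if it has one. Let $D$ be the set of states found so far, initially $\{s_0\}$. Then $\delta=1-S_T$ is the probability that Pass is absent from the final $D$.

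Put $F_b(s)=1-W_b(s)$, with $F_b(\mathrm{Pass})=0$ and $F_b(\mathrm{Fail})=1$ for all $b\ge0$. For nonterminal $s$, equation (1) gives
$$F_0(s)=1,\qquad \mathbb E\big(F_b(s)-F_b(s')\big)_+=F_b(s)-F_{b+1}(s).\tag{9}$$
We also use the elementary inequality
$$\min\{m,Y\}\ge m\min\{1,Y/y\}\qquad(0<m\le y,\ Y\ge0).\tag{10}$$
Expectations over a single move are conditional on the past and on the move chosen.

### A.2 Proof of inequality (3)

The bound $W_T\le S_T$ holds because a forward sampler is a tree search. The other direction needs two estimates.

**Lemma 7.** *For $B\ge T$, we have $1-W_B\le\exp\{-S_T(B-T+1)/T\}$.*

*Proof.* Let $\phi=F_B(s_0)$, and assume $\phi>0$. Define
$$\xi(y)=(1-y/\phi)_+,\qquad X_b=\max_{s\in D}\xi(F_b(s)).$$
Initially $X_b=0$ for all $b\le B$. Once Pass is found, every $X_b$ equals one.

Consider a draw at $s$, and put $y=F_b(s)$ and $Y=F_b(s')$. The increase in $X_b$ is at most
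$$(\xi(Y)-\xi(y))_+\le\frac{(y-Y)_+}{\max\{y,\phi\}}.$$
For $y\le\phi$ this is immediate. For $y>\phi$ it follows from $(1-Y/\phi)_+\le(1-Y/y)_+$.

By (9), the expected increase is at most
$$\frac{F_b(s)-F_{b+1}(s)}{\max\{F_b(s),\phi\}}\le\int_{F_{b+1}(s)}^{F_b(s)}\frac{dz}{\max\{z,\phi\}}.$$
Summing over $0\le b<n$ bounds the total expected increase by
$$\int_{F_n(s)}^1\frac{dz}{\max\{z,\phi\}}\le\ln(1/\phi)+\xi(F_n(s))\le\ln(1/\phi)+X_n.$$

After $t$ draws, let $\Psi_t=\sum_{b=0}^{B-t}X_b$. The next draw removes the term with $n=B-t$, so $\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+\ln(1/\phi)$. Since $\Psi_0=0$,
$$(B-T+1)S_T\le\mathbb E\Psi_T\le T\ln(1/\phi).\qquad\square$$

**Lemma 8.** *For $B\ge1$, $x>1$ and $\delta x<1$,*
$$1-W_B\le\frac{x-1}{(1-\delta x)(x^{B/T}-1)}.$$

*Proof.* Put $z=x^{1/T}$. For a forward sampler, let $\tau$ be the number of draws used to reach Pass, with $\tau=\infty$ if it never does. Let $C_b(s)$ be the minimum of $\mathbb E z^{\min\{\tau,b\}}$ from $s$. Then $C_b(\mathrm{Pass})=1$, $C_b(\mathrm{Fail})=z^b$, and $C_b$ is nondecreasing in $b$. For nonterminal $s$, conditioning on the first draw gives
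$$z\,\mathbb E\min\{C_B(s),C_B(s')\}=C_{B+1}(s)\ge C_B(s).$$

Let $m_t=\min_{s\in D}C_B(s)$ after $t$ draws of the search. The last display and (10) give $\mathbb E m_{t+1}\ge\mathbb E m_t/z$. Moreover, $m_T=1$ on success, and $m_T\le m_0$ always. Thus
$$\frac{m_0}{x}\le1-\delta+\delta m_0,\qquad\text{so}\qquad m_0-1\le\frac{x-1}{1-\delta x}.$$
Every forward sampler has $\Pr(\tau>B)\ge1-W_B$. Hence $m_0-1\ge(z^B-1)(1-W_B)$, which proves the claim. $\square$

Now take $B=3T$. We show that $1-W_B\le\delta$.

*Case $\delta\ge5/24$.* Lemma 7 gives $1-W_B\le e^{-2(1-\delta)}$. The function $\ln\delta+2(1-\delta)$ is concave and vanishes at 1. It is positive at $5/24$, because $\ln4.8<1.57<19/12$. Therefore $e^{-2(1-\delta)}\le\delta$.

*Case $0<\delta\le5/24$.* Lemma 8 with $x=2/(3\delta)$ gives $1-W_B\le3/(1+x+x^2)$. This is at most $\delta$ exactly when
$$\frac\delta3+\frac29+\frac4{27\delta}\ge1.$$
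The left side decreases on this range and equals $361/360$ at $5/24$.

*Case $\delta=0$.* Let $x\to\infty$ in Lemma 8. $\square$

### A.3 Proof of Theorem 2

**Lemma 9.** *Let $X,X_1,\dots,X_K$ be independent and identically distributed in $[0,1]$, with $f=\mathbb E\min_iX_i>0$. Then $\mathbb E\min\{1,X/f\}\ge f^{1/K}$.*

*Proof.* Let $G(u)=\Pr(X>u)$, so that
$$f=\int_0^1G^K,\qquad y:=\mathbb E\min\{1,X/f\}=\frac1f\int_0^fG.$$
Assume $y<1$, and put $g=G(f)\le y$. Write $y=\lambda+(1-\lambda)g$ with $0\le\lambda<1$.

On $[0,f]$, the function $G$ takes values in $[g,1]$ and has average $y$. By convexity, the average of $G^K$ there is at most $\lambda+(1-\lambda)g^K$. On $[f,1]$ we have $G\le g$. Therefore
$$f\le f\lambda+(1-f\lambda)g^K.$$
This forces $g>0$. Divide by $fg^K$, rearrange, and use convexity of $u^{-K}$:
$$1/f\ge\lambda+(1-\lambda)g^{-K}\ge y^{-K}.\qquad\square$$

Put $f(s)=1-V_K(s)$, with $f(\mathrm{Pass})=0$ and $f(\mathrm{Fail})=1$. By (2), $f(s)$ is the expected minimum of $K$ independent copies of $f(s')$. Let $m=\min_{s\in D}f(s)$. Define $\psi_t(m)=m^{t/K}$ for $m>0$, and $\psi_t(0)=0$.

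We claim that a search with $t\le K$ draws left fails with probability at least $\psi_t(m)$. For $t=0$, this holds because $m>0$ implies that Pass has not been found.

For the inductive step, assume $m>0$ and consider a draw at $s$. Put $Y=\min\{1,f(s')/f(s)\}$. By (10), the new minimum satisfies $m'\ge mY$. Since $(t-1)/K\le1$, we get $\psi_{t-1}(m')\ge m^{(t-1)/K}Y$. Lemma 9 gives
$$\mathbb E\psi_{t-1}(m')\ge m^{(t-1)/K}f(s)^{1/K}\ge m^{t/K}.$$

At the initial state this reads $1-S_T\ge(1-J_K)^{T/K}$. For a one-step task with passing probability $p$, both sides of (5) equal $(1-p)^K$. $\square$

### A.4 Proof of inequalities (6) and (7)

Fix a table $u\ge0$. For a node $v$ carrying state $s$, define from the leaves upward
$$\Phi_u(v)=\max\Big\{u(s),\ \max_{e}\Big[r(s,a_e)+\sum_{s'}P(s'\mid s,a_e)\Phi_u(v_{e,s'})\Big]\Big\}.$$
Here $e$ ranges over the edges drawn at $v$, and $v_{e,s'}$ is the corresponding child.

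Let $M_u$ be the reward earned so far plus $\Phi_u$ at the root. After termination or quitting, $M_u$ is just the earned reward. Let $\rho(v)$ be the product of transition probabilities on the path from the root to $v$. Three facts hold.

1. *Executing or quitting does not increase $M_u$ in expectation.* The root value is nonnegative and at least the value of each root edge.
2. *A draw at $v$ increases $M_u$ by at most $\rho(v)E_u(s)$ in expectation.* The new edge has value $q_u(s,a)$, so $\Phi_u(v)$ rises by at most $(q_u(s,a)-u(s))_+$. Each ancestor rises by at most the relevant transition probability times its child's increase. No other existing node changes.
3. *$M_u\ge\rho(v)u(s)$.* Follow the path to $v$ and discard all other terms, which are nonnegative.

Write $M_b$ for $M_{W_b}$. By fact 2, identity (4) and fact 3, a draw increases $\sum_{b<n}M_b$ in expectation by at most
$$\rho(v)\sum_{b<n}E_{W_b}(s)=\rho(v)W_n(s)\le M_n.$$
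Together with fact 1, this makes $\sum_{b=0}^{B-t}M_b$ a supermartingale, where $t$ counts the draws made.

The search ends after a bounded number of moves, with return $R$ and $N\le T$ draws. Optional stopping gives
$$(B-T+1)\mathbb ER\le\mathbb E[(B-N+1)R]\le\sum_{b=1}^BW_b.$$
Since $W_b$ is nondecreasing in $b$, this proves (6).

For (7), let $Z_1,\dots,Z_{K+1}$ be independent copies of $q_{V_K}(s,a)\ge0$. Deleting a uniformly chosen copy retains a maximum with probability at least $K/(K+1)$. With Jensen's inequality, this gives
$$V_K(s)+E_{V_K}(s)=\mathbb E\max\Big\{\mathbb E\max_{i\le K}Z_i,\ Z_{K+1}\Big\}\le\mathbb E\max_{i\le K+1}Z_i\le\frac{K+1}KV_K(s).$$
Thus $E_{V_K}\le V_K/K$. Facts 1–3 make $(1+1/K)^{-t}M_{V_K}$ a supermartingale, and optional stopping proves (7). $\square$

### A.5 Lower bounds in Theorems 1 and 3

**Gates with staggered deadlines.** Fix $c>1$, $\Lambda>0$ and integers $n,L\ge1$. Put $T=(n+1)L$ and $B=\lfloor cT\rfloor$.

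The root has $n$ equally likely actions, leading to gates $1,\dots,n$. At gate $j$, the action Open has probability $p_j$ and the other action fails. Open leads to Pass through $\ell_j=(j-1)L$ single-action states, each requiring one draw. Choose
$$(1-p_j)^{B-\ell_j}=e^{-\Lambda}.$$
A forward sampler enters at most one gate and has at most $B-\ell_j$ useful draws there. Hence $W_B\le1-e^{-\Lambda}$.

The search makes $L$ root draws, which reveal every gate with probability tending to one as $L\to\infty$. It then tries gates $n,n-1,\dots,1$, making up to $L$ draws at each. If gate $j$ opens, at least $\ell_j$ draws remain, so the search passes. Given that all gates were revealed, it fails with probability $e^{-\Lambda\sigma}$, where
$$\sigma=\sum_{j=1}^n\frac{L}{B-(j-1)L}.$$
Letting $L\to\infty$ and then $n\to\infty$ gives $\sigma\to\ln\frac c{c-1}$. This limit exceeds one when $c<e/(e-1)$, so then $S_T>W_B$. Monotonicity covers $c=1$, which completes Theorem 1.

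For part 1 of Theorem 3, add an equally likely root action that terminates with reward $\mu=1-e^{-\Lambda}$. Still $W_B\le\mu$. The search uses this action if no gate opens. With $\sigma$ at its limiting value, the ratio of its return to $\mu$ tends to
$$\frac{1-e^{-\Lambda\sigma}}{1-e^{-\Lambda}}+e^{-\Lambda\sigma}.$$
This tends to $1+\sigma$ as $\Lambda\downarrow0$.

**Repeated fallbacks.** For part 2, take hubs $0,\dots,d$ and $0<p<1/K$. At hub $i<d$, two equally likely actions either stop with reward $R_i=(Kp)^{d-i}$ or enter a gate. Hub $d$ only stops, with reward $R_d=1$. At each gate, an action of probability $p$ advances to the next hub, and the other terminates with reward zero.

Backward induction gives $V_K(\text{hub }i)\le\max\{R_i,KpR_{i+1}\}=R_i$. Hence $J_K\le R_0$.

The search makes $L$ draws at each hub it discovers. It reserves $N=T-(d+1)L$ draws for gates, always drawing at the deepest one, and finally stops at the deepest hub. Consequently,
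$$\frac{S_T}{J_K}\ge(1-2^{1-L})^{d}\,(1-p)^N\sum_{i=0}^d\binom NiK^{-i}.$$
Let $p\downarrow0$, then let $T,K\to\infty$ with $T/K\to\kappa$, then $L\to\infty$, and finally $d\to\infty$. The right side tends to $e^\kappa$, matching (7). $\square$

### A.6 Proof of Theorem 5

Let $n(s)$ be the search's expected number of draws at nodes carrying $s$. Let $m(s,a)$ be its probability of executing $(s,a)$, and put $d(s)=\sum_am(s,a)$. Because the search completes its episode, $d(s)$ is its probability of visiting $s$.

The expected number of draws labeled $(s,a)$ is $n(s)\beta(a\mid s)$, and the expected number of these with $y=1$ is $m(s,a)$. Wherever $n(s)\beta(a\mid s)>0$, the minimizer is therefore
$$f(s,a)=\frac{m(s,a)}{n(s)\beta(a\mid s)}.$$
With $\mathrm{kl}$ denoting binary relative entropy,
$$L(g)-L(f)=\sum_{s,a}n(s)\beta(a\mid s)\,\mathrm{kl}\big(f(s,a)\,\|\,g(s,a)\big).\tag{11}$$

If $d(s)>0$, the $f$-sampler accepts each draw at $s$ with probability $d(s)/n(s)$. Its accepted action has distribution $m(s,\cdot)/d(s)$. Induction over layers shows that it executes $(s,a)$ with probability $m(s,a)$, so its return is $J$. Its expected number of draws at $s$ is $n(s)$ when $d(s)>0$, and zero otherwise. The total is at most $\bar T$.

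Stopping this sampler after $B$ draws loses at most $\bar T/B$, by Markov's inequality. The stopped $f$- and $g$-samplers differ only in their acceptance probabilities. By the chain rule, the relative entropy of the first transcript law with respect to the second is at most (11). Pinsker's inequality gives (8). $\square$

### A.7 Proof of Proposition 6

Start with a binary tree of depth $d$ and uniform proposals. In a reference task, each leaf offers a passing action with probability $2^{-d}$ and a failing action otherwise.

Each task in the family replaces one leaf by $d$ consecutive fair binary choices, all of which must be correct to pass. That leaf still has value $2^{-d}$ under $\beta$. Thus every $Q^\beta$ value in the first $d$ layers is unchanged.

A forward sampler can accept exactly the $2d$ correct actions. Hoeffding's inequality gives
$$1-W_{8d}\le\Pr\{\mathrm{Bin}(8d,1/2)<2d\}\le e^{-d}.$$

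Choose the special leaf uniformly, and couple the uninformed search with its run on the reference task. The runs agree until a draw is made at that leaf. The reference run draws at no more than $T$ leaves, so this happens with probability at most $T2^{-d}$. The reference run itself passes with probability at most $T2^{-d}$. Average success over the family is therefore at most $2T/2^d$, and some task is no better than the average. $\square$
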